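# Foreign Hypotheses in the Learning of R.E. Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Ye showed that some uniformly recursively enumerable (r.e.) classes can be learned from text only with the help of hypotheses outside the class. We call such hypotheses *foreign*, and we determine how many of them, and of what kind, an r.e. class can require. The main lower bound is an r.e. class of finite and cofinite sets which is vacillatorily learnable, but whose vacillatory learners must each conjecture a foreign finite variant of *every* r.e. set. The number of differences cannot be bounded. Confident learning can also require a foreign finite variant of every r.e. set, whereas finite foreign sets always suffice for conservative and behaviourally correct learning. The least number of foreign languages is always zero or infinite for confident, vacillatory and behaviourally correct learning, and takes every value for conservative learning. For vacillatory and behaviourally correct learning, counting foreign languages on single texts gives a strict hierarchy. For these two criteria there is also an inclusion-minimal hypothesis space with infinitely many foreign languages.

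## 1 Introduction

A learner in Gold's model [7] reads examples of an unknown language and proposes a sequence of hypotheses. It knows in advance that the language belongs to a certain class. A hypothesis outside this class is therefore certain to be wrong, and one might expect the learner to have no use for it.

This expectation is false. Continuing Angluin's study of indexed families [1], Lange and Zeugmann [10] distinguished *class-preserving* hypothesis spaces, which contain exactly the target languages, from *class-comprising* ones, which may contain more. They showed that this choice affects what can be learned.

Jain, Stephan and Ye [9] examined the distinction for r.e. classes. They proved that it is immaterial for explanatory learning. For confident, conservative, behaviourally correct and vacillatory learning, they gave classes which are learnable but not class-preservingly learnable [9, Theorem 10(b), Example 11(c), Theorems 15 and 16]. Jain and Stephan [8] studied a complementary question, in which all r.e. sets are available as hypotheses but their numbering is restricted.

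Each of the four separations in [9] asserts that at least one language has to be added to the class. We ask how far this can be strengthened. Can a class need exactly one, or exactly seventeen, additional languages? Can simple targets force complicated hypotheses? Is there a smallest hypothesis space? The four criteria turn out to behave quite differently. We fix the terminology before stating the answers.

**Remark 1.** Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. sets, which are also called languages. Let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps. $K$ is the halting problem and $K'$ is its jump. Two sets are *finite variants* if their symmetric difference $A\triangle B$ is finite.

An *r.e. class* is a class $\{L_0,L_1,\ldots\}$ such that $\{\langle a,x\rangle:x\in L_a\}$ is r.e. It is an *indexed family* if this set can be chosen recursive. All target classes in this paper are r.e. classes.

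A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The first $t$ entries of a text $T$ are denoted by $T[t]$. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$.

**Definition 2** (see [1, 4, 5, 7, 9]). A *learner* $M$ is a total recursive function from finite sequences to $\mathbb N\cup\{?\}$. When it outputs $e$, it *conjectures* $W_e$. The symbol $?$ is not a conjecture. For a class $\mathcal L$, the learner $M$ is

- *behaviourally correct* if, on each text for each $L\in\mathcal L$, almost all its outputs are indices of $L$;
- *vacillatory* if it is behaviourally correct and has only finitely many different outputs on each such text;
- *explanatory* if it converges on each such text to one index of $L$;
- *confident* if it is explanatory and converges to an index on every text whatsoever;
- *conservative* if it is explanatory and $\mathrm{content}(\sigma\tau)\not\subseteq W_{M(\sigma)}$ whenever $M(\sigma)\neq{?}$ and $M(\sigma\tau)\neq M(\sigma)$.

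Below, $I$ stands for one of these criteria.

**Definition 3.** The *hypothesis space* $\mathcal H(M)$ of a learner $M$ is the class of languages which it conjectures on some input. Given a target class $\mathcal L$, a language outside $\mathcal L$ is *foreign*. The *$I$-surplus* of an $I$-learnable class $\mathcal L$ is the least cardinality of $\mathcal H(M)-\mathcal L$ over all $I$-learners $M$ for $\mathcal L$.

A family $\mathcal S$ of languages *suffices for $I$* if every $I$-learnable r.e. class $\mathcal L$ has an $I$-learner $M$ with $\mathcal H(M)\subseteq\mathcal L\cup\mathcal S$.

This agrees with the use of r.e. hypothesis spaces in [9]. The indices of any such space can be translated into $W$-indices by a one-one recursive function. Conversely, an enumeration of the indices output by $M$ gives a numbering of $\mathcal H(M)$, and $M$ can replace each index by its first position in this enumeration. Both translations preserve all five criteria. Thus surplus $0$ is the same as class-preserving learnability.

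The following table summarizes the answers to the first two questions. Its first row is [9, Theorem 9].

| Criterion | Values taken by the surplus | Least sufficient family closed under finite variants | Proved in |
|---|---|---|---|
| explanatory | $0$ | the empty family | [9] |
| confident | $0,\infty$ | all r.e. sets | Theorems 5, 6 |
| conservative | $0,1,2,\ldots,\infty$ | the finite sets | Theorems 7, 9, Remark 8 |
| vacillatory | $0,\infty$ | all r.e. sets | Theorem 10, Corollary 13 |
| behaviourally correct | $0,\infty$ | the finite sets | Corollary 13, Theorems 14, 15 |

Theorem 15 also gives the hierarchy on single texts. Section 4 answers the third question for vacillatory and behaviourally correct learning. A least hypothesis space exists only in the class-preserving case. Outside that case, some classes have a minimal hypothesis space and others do not.

Wiehagen [11] gave a learnable class which itself contains a finite variant of every r.e. set. In Theorems 5 and 10, by contrast, the targets are finite or cofinite, and the finite variants are forced although they are not targets. We borrow the device of storing information in the least element of a language. Beros [2] also uses this device to diagonalize against vacillatory learners.

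**Remark 4.** Three tools are used repeatedly.

(a) A sequence $\sigma$ over $A\cup\{\#\}$ is *stabilizing* for $M$ on $A$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $A\cup\{\#\}$. If $M$ converges on all texts for $A$, such a sequence exists. If $M$ learns $A$ explanatorily, every such sequence satisfies $W_{M(\sigma)}=A$. See [3, 6].

(b) If $T$ is a text for $A$ and $W_{u,t}=\mathrm{content}(T[t])$ for infinitely many $t$, then $W_u=A$. Given languages $B,U$ with fixed indices $b,u$, the *two-index rule for $(B,U)$* outputs $u$ on input $\sigma$ if $W_{u,|\sigma|}=\mathrm{content}(\sigma)$, and outputs $b$ otherwise. By the preceding observation, this rule learns $B$ vacillatorily. If $U$ is finite, it also learns $U$. The idea comes from [9, Theorem 12].

(c) We fix an effective list $P_0,P_1,\ldots$ of all partial recursive functions from finite sequences to $\mathbb N\cup\{?\}$, in which each function occurs infinitely often.

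## 2 Confident and Conservative Learning

A confident learner must converge even on texts for foreign languages. The first result uses this to dictate its hypotheses.

**Theorem 5.** *There is a confidently learnable r.e. class, consisting of $\mathbb N$ and finite sets, such that each of its confident learners conjectures a foreign finite variant of every r.e. set.*

**Proof.** For each $c=\langle i,e\rangle+1$, put
$$D_n=\{c\}\cup\{x\in W_{e,n}:x>c\}.$$
Process $c$ builds a sequence $\sigma$, initially empty, in steps $n=0,1,\ldots$. In step $n$ it appends the elements of $D_n$. It then appends one $\#$ at a time until $P_i(\sigma)$ is an index with
$$W_{P_i(\sigma),|\sigma|}=D_n.$$
If a computation diverges or the test never succeeds, the process is *stuck*. Let $U_c$ be the union of the sets $D_n$ over the steps which are begun, and let
$$\mathcal L=\{\mathbb N\}\cup\{U_c:\text{process }c\text{ gets stuck}\}.$$

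To enumerate $\mathcal L$, list $\mathbb N$. In addition, whenever a step begins, list a set which starts as its $D_n$ and is enlarged to $\mathbb N$ if the step ends.

A confident learner for $\mathcal L$ conjectures $U_c$ when the least number seen is $c>0$, and conjectures $\mathbb N$ otherwise, always with fixed indices.

Now let $P_i$ be any confident learner for $\mathcal L$, let $e$ be arbitrary, and put $c=\langle i,e\rangle+1$. If process $c$ were stuck in step $n$, it would produce a text for $D_n\in\mathcal L$. On this text $P_i$ would converge to an index of the finite set $D_n$, so the test would succeed after all.

Hence every step ends, and the process produces a text $T$ for
$$U_c=\{c\}\cup\{x\in W_e:x>c\}.$$
By confidence, $P_i$ converges on $T$ to some $p$. Then $W_{p,t}=\mathrm{content}(T[t])$ at the end of almost every step, so $W_p=U_c$ by Remark 4(b). This set is a finite variant of $W_e$. It is foreign because no member of $\mathcal L$ has least element $c$. $\square$

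**Theorem 6.** *If an r.e. class has a confident learner with only finitely many foreign languages, then it has a confident learner with none.*

**Proof.** Let $M$ be such a learner for $\mathcal L=\{L_0,L_1,\ldots\}$. As in [9, Theorem 9], we compare languages by their stabilizing sequences.

Since $M$ is confident, every language $A$ has a least stabilizing sequence $\Gamma(A)$ in a fixed effective enumeration of the finite sequences. With oracle $K$, one can compute $\Gamma(A)$ from an index of $A$. By Remark 4(a), $\Gamma$ is one-one on $\mathcal L$. The set
$$S=\{\Gamma(A):A\in\mathcal H(M)\}-\{\Gamma(L):L\in\mathcal L\}$$
is finite by assumption.

Put $f(e)=0$ if $\Gamma(W_e)\in S$. Otherwise let $f(e)$ be the least $a$ with $\Gamma(L_a)=\Gamma(W_e)$. The function $f$ is partial $K$-recursive and is defined on every index output by $M$. If $W_e\in\mathcal L$, then $L_{f(e)}=W_e$.

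Choose a total recursive approximation $f(e,t)$ which converges to $f(e)$ whenever $f(e)$ is defined. On input $\sigma$, the new learner conjectures $L_{f(M(\sigma),|\sigma|)}$, using one fixed index for each subscript. It outputs $?$ when $M$ does. This learner converges on every text, learns $\mathcal L$ and conjectures only members of $\mathcal L$. $\square$

Conservative learning differs from confident learning in both respects. First, its foreign languages can always be kept finite.

**Theorem 7.** *Every conservatively learnable r.e. class has a conservative learner all of whose foreign languages are finite.*

**Proof.** Let $M$ learn $\mathcal L=\{L_0,L_1,\ldots\}$ conservatively. Enumerate all pairs $(\sigma_j,a_j)$ with $M(\sigma_j)\neq{?}$ and $\mathrm{content}(\sigma_j)\subseteq L_{a_j}$.

The set $G_j$ copies $W_{M(\sigma_j)}$ while we search for a witness that $\sigma_j$ is not stabilizing for $M$ on $L_{a_j}$. If a witness is found, $G_j$ is *frozen* at its current finite value. If there is no witness, then $G_j=L_{a_j}$. So each $G_j$ is finite or belongs to $\mathcal L$.

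An input of length $t$ and content $D$ *rejects* $j$ if $\mathrm{content}(\sigma_j)\subseteq D$ and one of the following holds:

1. Some $\tau$ over $D\cup\{\#\}$ with $|\tau|\leq t$ satisfies $M(\sigma_j\tau)\neq M(\sigma_j)$.
2. The set $G_j$ has been frozen within $t$ steps and $D\not\subseteq G_j$.

Rejection is decidable and persists when the input is extended. It implies $D\not\subseteq G_j$. In the first case this follows from the conservativeness of $M$ and the inclusion $G_j\subseteq W_{M(\sigma_j)}$.

The new learner keeps its current choice $j$, conjecturing $G_j$ with a fixed index, until $j$ is rejected. When it has no choice yet, or its choice has been rejected, it chooses the least unrejected $j\leq t$ with $\mathrm{content}(\sigma_j)\subseteq D$. If there is none, it repeats its previous output, initially $?$. Thus it abandons only conjectures which the data contradict.

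Consider a text for $L_a$. Some pair $(\sigma_{j_0},a_{j_0})$ has $a_{j_0}=a$ and $\sigma_{j_0}$ stabilizing on $L_a$. This $j_0$ is never rejected and is eventually available. From then on every new choice is at most $j_0$, so the learner converges to some $j$ which is never rejected.

Since condition 1 never holds for $j$, the sequence $\sigma_j$ is stabilizing on $L_a$. Hence $W_{M(\sigma_j)}=L_a$. If $G_j$ is never frozen, it equals $L_a$. If it is frozen, the failure of condition 2 gives $L_a\subseteq G_j\subseteq W_{M(\sigma_j)}=L_a$. $\square$

**Remark 8.** Finite foreign sets are sometimes necessary, as the argument of [9, Example 11(c)] already shows. The class considered there consists of all two-element sets and all singletons $\{x\}$ with $x\in K'$. It is r.e. and conservatively learnable.

Given a conservative learner for it, search for an output $f(x)$ on the text $x^\infty$ with $x\in W_{f(x)}$. Such an output is never abandoned on this text. The set
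$$\{x:f(x)\text{ is defined and }W_{f(x)}=\{x\}\}$$
therefore contains $K'$. It is $K$-recursive, so it has infinitely many elements outside $K'$. The learner thus conjectures infinitely many foreign singletons, and the surplus is infinite.

The second difference is that every finite surplus occurs.

**Theorem 9.** *For every $k\geq1$ there is an r.e. class whose conservative surplus is exactly $k$.*

**Proof.** Code symbols $v_{c,i}$ and $w_{c,n}$, for $c,n\in\mathbb N$ and $i<k$, effectively by distinct numbers. For each $c$ and $i$, search by dovetailing for an output $p_{c,i}$ of $P_c$ on the text $v_{c,i}^{\infty}$ with $v_{c,i}\in W_{p_{c,i}}$. Call $c$ *triggered* if all its $k$ searches succeed. The class $\mathcal L$ consists of

1. the sets $R_{c,i,m}=\{v_{c,i}\}\cup\{w_{c,n}:n\geq m\}$, for all $c,i,m$;
2. the singletons $\{v_{c,i}\}$ for which $c$ is not triggered;
3. the pairs $\{v_{c,i},v_{c,j}\}$ with $i\neq j$ for which $c$ is triggered and $\{v_{c,i},v_{c,j}\}\subsetneq W_{p_{c,i}}$.

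This is an r.e. class. Condition 3 is r.e., and a listed singleton $\{v_{c,i}\}$ can be enlarged to $R_{c,i,0}$ when $c$ is triggered.

*Upper bound.* Let $X_i=\{v_{c,i}:c\in\mathbb N\}$. Let $G_{c,i}$ be $X_i$ if $c$ is triggered and $\{v_{c,i}\}$ otherwise. These sets are uniformly r.e. Using fixed indices, the learner acts as follows on content $D$.

- If $D=\{v_{c,i}\}$, it conjectures $G_{c,i}$.
- If $D$ consists of $v_{c,i}$ and one or more numbers $w_{c,n}$, it conjectures $R_{c,i,m}$, where $m$ is the least such $n$.
- If $D$ is a pair already enumerated under condition 3, it conjectures $D$.
- Otherwise it repeats its previous output, initially $?$.

This learner identifies $\mathcal L$. It abandons $G_{c,i}$ only after seeing a number outside $X_i$. It abandons $R_{c,i,m}$ only after seeing some $w_{c,n}$ with $n<m$. It never abandons a pair. So it is conservative, and its foreign languages are among $X_0,\ldots,X_{k-1}$.

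*Lower bound.* Let $P$ be a conservative learner for $\mathcal L$ with finitely many foreign languages. Choose $c$ with $P_c=P$ such that none of these languages is a pair $\{v_{c,i},v_{c,j}\}$. The number $c$ is triggered, since otherwise $P$ would learn all its singletons and all its searches would succeed. Put $Y_i=W_{p_{c,i}}$. Then
$$\text{no }L\in\mathcal L\text{ satisfies }v_{c,i}\in L\subsetneq Y_i. \tag{$*$}$$
Indeed, the input on which $p_{c,i}$ was found could be extended to a text for such an $L$, and $P$ could never abandon $p_{c,i}$ on that text.

By $(*)$, condition 3 holds for no pair with this $c$. So the only members of $\mathcal L$ containing $v_{c,i}$ are the sets $R_{c,i,m}$. None of them is $Y_i$, by $(*)$ and $R_{c,i,m+1}\subsetneq R_{c,i,m}$. Hence every $Y_i$ is foreign.

Suppose that $Y_i=Y_j$ with $i\neq j$. This set contains $\{v_{c,i},v_{c,j}\}$. Since condition 3 fails, it equals this pair, contrary to the choice of $c$. Thus $P$ has at least $k$ foreign languages. $\square$

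## 3 Vacillatory and Behaviourally Correct Learning

A vacillatory learner has no obligations on texts for foreign languages, so the proof of Theorem 5 does not apply directly. We arrange instead that a learner which uses infinitely many indices turns the text into one for a target language.

**Theorem 10.** *There is an r.e. class $\mathcal L$ of finite and cofinite sets with the following properties.*

(a) *It has a vacillatory learner which outputs at most two indices infinitely often on each text for a member.*

(b) *Each vacillatory learner for $\mathcal L$ conjectures a foreign finite variant of every r.e. set. Moreover, for any finitely many such learners and any r.e. set $A$, one foreign finite variant of $A$ is conjectured by all of them.*

**Proof.** Let each number $c$ code a pair $(J,e)$, where $J$ is a nonempty finite set of numbers, so that all such pairs occur. Process $c$ starts with the empty sequence $\sigma$ and with $g_0=c+1$. In step $n$, it puts
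$$D_n=\{x:c\leq x<g_n\}\cup\{x\in W_{e,n}:x>g_n\}.$$
It appends the elements of $D_n$ to $\sigma$. It then appends one $\#$ at a time until, for every $i\in J$, the output $P_i(\sigma)$ is an index with $W_{P_i(\sigma),|\sigma|}=D_n$.

When this happens, the step ends and records the tuple $(P_i(\sigma))_{i\in J}$. The process sets
$$g_{n+1}=\begin{cases}g_n&\text{if an earlier step recorded the same tuple;}\\ 1+\max(D_n\cup\{g_n\})&\text{otherwise.}\end{cases}$$
In either case $D_n\subseteq D_{n+1}$. All these sets have least element $c$.

Let $U_c$ be the union of the sets $D_n$ over the steps which are begun. Let $B_c=\{x:x\geq c\}$, and define
$$\mathcal L=\{B_c:c\in\mathbb N\}\cup\{U_c:\text{some step of process }c\text{ never ends}\}.$$
Every member is finite or cofinite. To enumerate $\mathcal L$, list all $B_c$. For each step begun by process $c$, also list a set which starts as $D_n$ and is enlarged to $B_c$ if the step ends.

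(a) The learner outputs $?$ until it has seen a number. Afterwards it applies the two-index rule for $(B_c,U_c)$, where $c$ is the least number seen. It succeeds by Remark 4(b).

(b) Suppose that $P_i$ learns $\mathcal L$ vacillatorily for all $i\in J$, and let $c$ code $(J,e)$.

Every step of process $c$ ends. Otherwise the process would produce a text for a finite set $D_n\in\mathcal L$. On it, the learners would eventually output only indices of $D_n$, drawn from a finite collection. All these indices would eventually have enumerated $D_n$, and the test would succeed.

So the process produces a text $T$ for $U_c$, and $B_c$ is the only member of $\mathcal L$ with least element $c$.

Suppose that infinitely many different tuples are recorded. Then $g_n$ tends to infinity, so $U_c=B_c$. Also, some $P_i$ with $i\in J$ outputs infinitely many indices on $T$. This is impossible, as $B_c\in\mathcal L$.

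Hence $g_n$ has a final value $g$, and some tuple $(p_i)_{i\in J}$ is recorded infinitely often. By Remark 4(b), for all $i\in J$,
$$W_{p_i}=U_c=\{x:c\leq x<g\}\cup\{x\in W_e:x>g\}.$$
This is a finite variant of $W_e$. It has least element $c$ and omits $g$, so it is foreign. $\square$

A similar bound holds when membership in the targets is uniformly decidable.

**Corollary 11.** *There is a vacillatorily learnable indexed family such that each of its vacillatory learners conjectures foreign languages of every r.e. Turing degree.*

**Proof.** Write $2A=\{2x:x\in A\}$. Run the processes of Theorem 10 with $2D_n$ in place of $D_n$ in both the sequences and the tests. List all sets $2B_c$. When process $c$ begins step $n$, also list the set
$$2D_n\cup\{2\langle c,n,s\rangle+1:\text{this step ends after exactly }s\text{ computation steps}\}.$$
The resulting family is uniformly recursive.

A member containing an odd number is determined by that number. The other members are learned by the two-index rule for $(2B_c,2U_c)$, where $2c$ is the least number seen. So the family is vacillatorily learnable.

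The members without odd numbers are the sets $2B_c$ and the sets $2D_n$ from steps which never end. The proof of Theorem 10(b) therefore applies. It shows that every vacillatory learner conjectures a foreign finite variant of $2W_e$ for each $e$. $\square$

In the other direction, the next theorem implies that no individual foreign language can be forced. For finite sets $F,G$, let
$$[F,G]=\{A\subseteq\mathbb N:F\subseteq A\text{ and }A\cap G=\emptyset\}.$$
A collection of sets is *$K$-open* if it is the union of the $[F,G]$ over a $K$-r.e. set of pairs $(F,G)$.

**Theorem 12.** *Let $I$ be vacillatory or behaviourally correct learning. Let $M$ be an $I$-learner for an r.e. class $\mathcal L$, and let $\mathcal O\supseteq\mathcal L$ be $K$-open. Then $\mathcal L$ has an $I$-learner $N$ with $\mathcal H(N)\subseteq\mathcal O$. If $\mathcal H(M)\cap\mathcal O=\mathcal L$, then $N$ can be chosen with $\mathcal H(N)=\mathcal L$.*

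**Proof.** Write $\mathcal L=\{L_0,L_1,\ldots\}$. Since $K$-r.e. sets are $\Sigma^0_2$, there are a recursive list of pairs $(F_j,G_j)$ and an r.e. set $Z$ with
$$\mathcal O=\bigcup_{j\notin Z}[F_j,G_j].$$
Here $j$ codes a pair together with a possible witness for the existential quantifier.

Call $(e,j)$ *admissible* if $F_j\subseteq W_e$ and $F_j\subseteq L_a$ for some $a$. This is an r.e. condition. For an admissible pair, enumerate a set $V_{e,j}$ as follows. Start with $F_j$, and choose some $L_a\supseteq F_j$ as the *reserve*. Then run two procedures in parallel.

- *Copying.* For $n=0,1,\ldots$ in turn, search for $a$ with $F_j\cup W_{e,n}\subseteq L_a$. When one is found, make $L_a$ the reserve and enumerate $W_{e,n}$.
- *Cancelling.* Wait until $j$ enters $Z$ or an element of $G_j$ enters $W_e$. Then stop copying and enumerate the whole current reserve.

If cancellation occurs, $V_{e,j}$ equals the reserve and so belongs to $\mathcal L$. Otherwise $j\notin Z$, and both $V_{e,j}$ and $W_e$ belong to $[F_j,G_j]\subseteq\mathcal O$. If there is no cancellation and $W_e\in\mathcal L$, then every search succeeds and $V_{e,j}=W_e$.

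Consequently $V_{e,j}$ always lies in $\mathcal O$. If $\mathcal H(M)\cap\mathcal O=\mathcal L$ and $e$ is an output of $M$, then $V_{e,j}$ always lies in $\mathcal L$.

On input $T[t]$, the learner $N$ finds the least $j\leq t$ such that $j$ has not entered $Z$ within $t$ steps and $\mathrm{content}(T[t])\in[F_j,G_j]$. It then finds the greatest $m\leq t$ for which $(M(T[m]),j)$ is recognized as admissible within $t$ steps. It conjectures $V_{M(T[m]),j}$, using one fixed index for each pair. If either bounded search fails, it outputs $?$.

Let $T$ be a text for $L\in\mathcal L$. The choices of $j$ converge to the least $j^*\notin Z$ with $L\in[F_{j^*},G_{j^*}]$. For every index $e$ of $L$, the pair $(e,j^*)$ is admissible and $V_{e,j^*}=L$. Almost all $M(T[m])$ are such indices, so the chosen $m$ tends to infinity. Hence almost all conjectures of $N$ on $T$ are correct. If $M$ has finitely many outputs on $T$, then so does $N$. $\square$

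**Corollary 13.** *Let $I$ be vacillatory or behaviourally correct learning, and let $\mathcal L$ be an $I$-learnable r.e. class.*

(a) *The $I$-surplus of $\mathcal L$ is $0$ or $\infty$.*

(b) *Let $X$ be r.e. and let $d\in\mathbb N$. If $|X\triangle L|>d$ for all $L\in\mathcal L$, then some $I$-learner for $\mathcal L$ conjectures only sets $H$ with $|X\triangle H|>d$.*

**Proof.** (a) Suppose that $\mathcal H(M)-\mathcal L=\{X_1,\ldots,X_r\}$. Whether $[F,G]$ excludes all the $X_i$ is decidable with oracle $K$. So the collection of all sets other than $X_1,\ldots,X_r$ is $K$-open, and the last assertion of Theorem 12 applies.

(b) The collection $\{A:|X\triangle A|>d\}$ is the union of the $[F,G]$ with $|F-X|+|G\cap X|>d$. It is therefore $K$-open. $\square$

Apply part (b) to the class of Theorem 10, with $X$ the set of even numbers. Every vacillatory learner conjectures a finite variant of $X$. Yet for each $d$, some vacillatory learner has no conjecture within $d$ differences of $X$. So the number of differences in Theorem 10 has no bound independent of the learner, even for this one set.

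A behaviourally correct learner may change its index at every step. This freedom rules out an analogue of Theorem 10.

**Theorem 14.** *Every behaviourally correct learnable r.e. class has a behaviourally correct learner all of whose foreign languages are finite.*

**Proof.** Let $M$ learn $\{L_0,L_1,\ldots\}$, and let $L_{a,s}$ be the part of $L_a$ enumerated in $s$ steps. The new learner outputs $?$ when $M$ does. When $M(\sigma)=e$, it conjectures the union of those $W_{e,n}$ for which there are $a\leq|\sigma|$ and $s\geq n$ with
$$W_{e,s}\cap\{0,\ldots,n\}=L_{a,s}\cap\{0,\ldots,n\}.$$

If $W_e=L_a$ for some $a\leq|\sigma|$, every $n$ qualifies and the conjecture is $W_e$. Otherwise $W_e$ differs from each of these finitely many $L_a$. For large $n$, each of these differences has a witness below $n$ at which both enumerations have settled by stage $n$. So only finitely many $n$ qualify, and the conjecture is finite.

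On a text for a member of the class, the first alternative holds with a correct $e$ for almost all initial segments. $\square$

Finite foreign sets are also necessary. Moreover, the number needed on a single text does not collapse as the total number does. The proof iterates an idea from [9, Theorem 15]: a conjecture containing a new number $x$ cannot safely be enlarged while $x$ may still enter a target language.

**Theorem 15.** *For every $k\geq1$ there is an r.e. class $\mathcal L_k$ with the following properties.*

(a) *Some vacillatory learner for $\mathcal L_k$ conjectures at most $k$ foreign languages on each text for a member.*

(b) *Every behaviourally correct learner for $\mathcal L_k$ conjectures at least $k$ different foreign finite sets on some text for a member.*

**Proof.** A *process* is named by a triple $g=(i,j,\sigma)$, where $0\leq j\leq k$ is its *level* and $\sigma$ is a finite sequence. The process owns the numbers $\langle g,n\rangle$, and its *label* is $\ell_g=\langle g,0\rangle$. It enumerates sets $B_g$ and $U_g$, which are empty until it is launched.

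All processes of level $0$ with empty $\sigma$ are launched, and all launched processes are run by dovetailing. At its launch, $g$ puts $\tau=\sigma\ell_g$ and $B_g=U_g=\mathrm{content}(\tau)$. If $j=k$, it does nothing more. If $j<k$, it repeats the following round.

1. Choose a number $x\notin B_g$ which $g$ owns and has not banned. Put $D=B_g\cup\{x\}$ and enumerate $x$ into $U_g$.
2. Search by dovetailing for $t$ such that $p=P_i(\tau x\#^t)$ is an index with $D\subseteq W_p$. When one is found, replace $\tau$ by $\tau x\#^t$ and launch $g'=(i,j+1,\tau)$.
3. Wait for some $y\in W_p-D$. When one appears, ban $y$ and enumerate $x$ into $B_g$.

At the start of each round, $B_g=U_g=\mathrm{content}(\tau)$.

The class $\mathcal L_k$ consists of all $B_g$ for launched $g$, together with the sets $D$ of rounds which remain forever in part 2. It is r.e., since each $D$ can be listed when its round begins and enlarged to $B_{g'}$ if part 2 ends. A member arising from a process $g$ of level $j$ contains exactly one label of each level $0,\ldots,j$ and no other labels. These are the labels of $g$ and of the chain of processes which launched it.

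(a) The learner finds a label $\ell_g$ of highest level in its input and applies the two-index rule for $(B_g,U_g)$. If there is no label, it outputs $?$.

On a text for a member, it eventually finds the process from which that member arises. The member is $B_g$, or else it is finite and equals $U_g$. So the learner succeeds. Its only possible foreign conjectures on this text are the sets $U_h$ for which $\ell_h$ occurs in the text and $h$ has level below $k$. There are at most $k$ of these.

(b) Let $P_i$ be a behaviourally correct learner for $\mathcal L_k$. Consider a launched process $g=(i,j,\sigma)$ with $j<k$.

It cannot remain in part 2, since $\tau x\#^\infty$ would then be a text for $D\in\mathcal L_k$. Nor can it complete infinitely many rounds. In that case the sequences $\tau$ would converge to a text for $B_g$. Each round would give a wrong conjecture on this text, because its banned number $y$ never enters $B_g$.

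So the last round of $g$ remains in part 3, and there $W_p=D$. The only member of $\mathcal L_k$ with highest label $\ell_g$ is $B_g=D-\{x\}$. Thus $D$ is foreign.

Start with the level-$0$ process for $P_i$, and pass repeatedly to the process launched in the last round. After $k$ such moves we reach a process $h=(i,k,\sigma)$. On initial segments of $\sigma$, the learner conjectures $k$ foreign finite sets with different highest labels. Finally, $\sigma\ell_h\#^\infty$ is a text for $B_h\in\mathcal L_k$. $\square$

In particular, $\mathcal L_1$ is vacillatorily learnable but not class-preservingly behaviourally correct learnable. It therefore witnesses both Theorem 15 and Theorem 16 of [9].

## 4 Minimal Hypothesis Spaces

In this section $I$ is vacillatory or behaviourally correct learning. For an $I$-learnable r.e. class $\mathcal L$, we order the hypothesis spaces of its $I$-learners by inclusion.

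Corollary 13(b) with $d=0$ shows that the intersection of all these spaces is $\mathcal L$. Hence a least one exists exactly when $\mathcal L$ is class-preservingly $I$-learnable. Even minimal ones may fail to exist.

**Proposition 16.** *The class $\mathcal L_1$ of Theorem 15 has no minimal hypothesis space for either vacillatory or behaviourally correct learning.*

**Proof.** Let $M$ be an $I$-learner for $\mathcal L_1$. It conjectures some foreign finite set $X$. Define $N$ as follows on an input $T[t]$ with content $D$.

If $D\subseteq X$, use a finite table to output an index of $D$ when $D\in\mathcal L_1$, and $?$ otherwise. If $D\not\subseteq X$, output $M(T[m])$ for the greatest $m\leq t$ such that $M(T[m])$ is an index with $W_{M(T[m]),t}\not\subseteq X$. Output $?$ if there is no such $m$.

The table handles the targets contained in $X$. On texts for the other targets, the chosen $m$ tends to infinity. So $N$ is an $I$-learner for $\mathcal L_1$, and $\mathcal H(N)\subseteq\mathcal H(M)-\{X\}$. $\square$

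One might now expect that a foreign language can always be deleted. However, the construction in Theorem 12 may introduce new finite sets when its copying procedure stalls. The final theorem shows that introducing new languages can be unavoidable.

**Theorem 17.** *There are an r.e. class $\mathcal L$ and a vacillatory learner $M$ for it such that $\mathcal H(M)-\mathcal L$ is infinite and every behaviourally correct learner $P$ for $\mathcal L$ with $\mathcal H(P)\subseteq\mathcal H(M)$ satisfies $\mathcal H(P)=\mathcal H(M)$.*

**Proof.** We build a tree of nodes. Each non-root node tries to force one opponent to conjecture the set enumerated by its parent. The attempt may create a new foreign set, and the children of the node force that set in turn.

*Construction.* Each non-root node $\alpha$ owns a label $\ell_\alpha$ and, for every round $r$, three numbers $x_{\alpha,r}$, $z_{\alpha,r}$ and $m_{\alpha,r}$. The numbers $m_{\alpha,r}$ are called *markers*. The root $\lambda$ owns one number $z_\lambda$. All these numbers are distinct and effectively coded.

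The root enumerates a set $U_\lambda$, initially $\{z_\lambda\}$. It is active and *open* forever. Whenever a node becomes open, it starts creating new children, one per stage, with opponents $P_0,P_1,\ldots$. It continues for as long as it stays open. At each stage only finitely many nodes exist, and the active ones work in turn.

A non-root node $\alpha$, with parent $\beta$ and opponent $P_i$, is active when created. It starts with $B_\alpha=U_\alpha=\{\ell_\alpha\}$ and an empty sequence $\tau_\alpha$. Its round $r$ has two phases.

*Testing phase.* Put $D=B_\alpha\cup\{x_{\alpha,r}\}$. Enumerate $x_{\alpha,r}$ into $U_\alpha$ and append the elements of $D$ to $\tau_\alpha$. Search by dovetailing for $t$ such that $p=P_i(\tau_\alpha\#^t)$ is an index with $D\subseteq W_p$. When one is found, append $\#^t$ to $\tau_\alpha$, form the finite set
$$E_{\alpha,r}=D\cup\{m_{\alpha,r}\},$$
and enter the open phase.

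*Open phase.* Enumerate $z_{\alpha,r}$ into $U_\alpha$. Stay open until $m_{\alpha,r}$ or $z_{\alpha,r}$ is found in $W_p$. Then *halt* every active proper descendant $\gamma$: enumerate the current $U_\gamma$ into $B_\gamma$ and make $\gamma$ inactive. After that, act according to which number was found first.

- If it is $m_{\alpha,r}$, enumerate the current $U_\alpha$ into $B_\alpha$ and start round $r+1$.
- If it is $z_{\alpha,r}$, then $\alpha$ *merges*. Enumerate the current $U_\alpha$ into $U_\beta$, make $\alpha$ inactive, and let $U_\alpha$ copy $U_\beta$ from now on.

The following facts hold by induction on the stages.

(i) The parent of an active non-root node is still in the open phase in which it created that node.

(ii) At the start of each round, $B_\alpha=U_\alpha$. Throughout a testing phase, $U_\alpha=D$.

(iii) If $\alpha$ is halted, then $U_\alpha=B_\alpha$ from then on. If it merges, the final sets $U_\alpha$ and $U_\beta$ are equal.

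(iv) No set $B_\alpha$ or $U_\alpha$ contains a marker. The sets $B_\alpha$ and $E_{\alpha,r}$ contain only numbers owned by $\alpha$ or its descendants. The same holds for $U_\alpha$ unless $\alpha$ has merged. A number reaches a proper ancestor of its owner only through merges along the path between them.

Let $\mathcal L$ consist of all $B_\alpha$ for created non-root nodes, all sets $E_{\alpha,r}$ which are formed, and all $U_\alpha$ for nodes which remain active in one testing phase forever. To enumerate $\mathcal L$, list the sets $B_\alpha$. Also list each $D$ when its round begins, and add the marker to it if the test succeeds. If the node is halted during the test, this listed set equals its final $B_\alpha$. Put
$$\mathcal H=\mathcal L\cup\{U_\alpha:\alpha\text{ is the root or is created}\}.$$

*The learner.* On an input of length $t$, the learner $M$ runs $t$ stages of the construction. If the input contains the marker of a set $E_{\alpha,r}$ already formed, it conjectures that set with a fixed index, taking the least such marker. Otherwise it takes a created node $\alpha$ of least depth whose label occurs in the input, breaking ties by least label. It then applies the two-index rule for $(B_\alpha,U_\alpha)$. If there is no such node, it outputs $?$.

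Each $E_{\alpha,r}$ contains exactly one marker, so it is learned. Every other member of $\mathcal L$ is a set $B_\alpha$, or the finite set $U_\alpha$ of a node which is testing forever. By (iv), its unique label of least depth is $\ell_\alpha$. Hence $M$ learns $\mathcal L$ vacillatorily, and $\mathcal H(M)\subseteq\mathcal H$.

*The foreign sets.* Call a node *permanent* if it remains in one open phase forever. This includes the root. Every set in $\mathcal H-\mathcal L$ equals $U_\beta$ for some permanent $\beta$. Indeed, if $\alpha$ is halted or completes infinitely many rounds, then $U_\alpha=B_\alpha\in\mathcal L$. If it is testing forever, then $U_\alpha\in\mathcal L$ by definition. If it merges, then $U_\alpha$ equals its parent's set, and induction on depth applies.

*Minimality.* Let $P_i$ be a behaviourally correct learner for $\mathcal L$ with $\mathcal H(P_i)\subseteq\mathcal H$. It conjectures every member of $\mathcal L$. We show that it also conjectures $U_\beta$ for every permanent $\beta$.

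Let $\alpha$ be the child with opponent $P_i$ created in the last open phase of $\beta$. By (i), all proper ancestors of $\alpha$ stay open, so $\alpha$ is never halted. We exclude three further possibilities.

First, $\alpha$ cannot remain in a testing phase. Otherwise $\tau_\alpha\#^\infty$ would be a text for $D\in\mathcal L$, and the search would succeed.

Second, $\alpha$ cannot complete infinitely many rounds. Otherwise the sequences $\tau_\alpha$ would converge to a text for $B_\alpha$. On this text $P_i$ would infinitely often conjecture a set containing a marker, although $B_\alpha$ contains none.

Third, $\alpha$ cannot stay open forever in some round $r$. If it did, $x_{\alpha,r}$ would enter neither $B_\alpha$ nor any set of a proper ancestor. By (iii) and (iv), the only members of $\mathcal H$ containing this number would be $E_{\alpha,r}$ and $U_\alpha$. The conjecture $W_p$ of this round contains $x_{\alpha,r}$ and belongs to $\mathcal H$. It would therefore contain $m_{\alpha,r}$ or $z_{\alpha,r}$, and the phase would end.

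Hence $\alpha$ merges in some round $r$, with $z_{\alpha,r}\in W_p$. This number enters $U_\beta$. It enters no set $B_\alpha$ or $E_{\alpha,r'}$. Since $\beta$ stays open forever, the number enters no other set of $\beta$ and no set of a proper ancestor of $\beta$. By (iii) and (iv), $U_\beta$ is the only member of $\mathcal H$ containing $z_{\alpha,r}$. Thus $W_p=U_\beta$.

We have shown that $\mathcal H(P_i)=\mathcal H$. Applying this to $M$ gives $\mathcal H(M)=\mathcal H$, which proves minimality.

Finally, $U_\lambda$ is foreign, since no member of $\mathcal L$ contains $z_\lambda$. By minimality, $\mathcal L$ has no class-preserving behaviourally correct learner. Corollary 13(a) now shows that $\mathcal H(M)-\mathcal L$ is infinite. $\square$

## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Achilles Beros. Anomalous vacillatory learning. arXiv:1210.2051, 2012.
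3. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. John Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.
5. John Case and Christopher Lynes. Machine inductive inference and language identification. *Ninth International Colloquium on Automata, Languages and Programming*, Springer LNCS 140:107–115, 1982.
6. Mark Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
8. Sanjay Jain and Frank Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.
9. Sanjay Jain, Frank Stephan and Nan Ye. Prescribed learning of r.e. classes. *Theoretical Computer Science*, 410:1796–1806, 2009.
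10. Steffen Lange and Thomas Zeugmann. Language learning in dependence on the space of hypotheses. *Sixth Annual Conference on Computational Learning Theory*, pages 127–136, 1993.
11. Rolf Wiehagen. Identification of formal languages. *Mathematical Foundations of Computer Science*, Springer LNCS 53:571–579, 1977.
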